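# A SHORT PROOF OF OPTIMAL COMPLEXITY FOR ADAPTIVE WAVELET SCHEMES FOR NONLINEAR VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Dahmen, and DeVore proved that an adaptive wavelet iteration solves a nonlinear variational problem to accuracy $\epsilon$ in $O(\epsilon^{-1/s})$ operations whenever the solution admits tree approximation at a rate $s$ below a limit $s^*$ set by the operator and the basis. We give an elementary and self-contained proof for the same range of $s$. The hypotheses are theirs: a contractive ideal iteration, Lipschitz and decay conditions on the operator, preprocessed data, and computation of operator coefficients at unit average cost. A pruning loop replaces the theory of near best tree approximation, and one truncation estimate replaces the separate theories of sparse linear and nonlinear evaluation. The argument covers semilinear elliptic problems, locally convergent first order schemes, and Newton's method with symmetric, uniformly positive definite Jacobians.

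**Key words.** adaptive wavelet schemes, semilinear equations, tree approximation, pruning, sparse evaluation, optimal complexity, Newton's method

**AMS subject classifications.** 65J15, 65N12, 65Y20, 41A25

## 1. Introduction.

**1.1. Background and objectives.** In [7], Cohen, Dahmen, and DeVore write a nonlinear variational problem as an equation for the sequence of wavelet coefficients of its solution. Their scheme **SOLVE** runs a contractive iteration for this equation with approximate residuals, and it coarsens the iterate each time the error bound is halved. Their main result [7, Theorem 7.5 and Corollary 7.8] can be summarized as follows. The precise statement is Theorem 5.3 below.

MAIN RESULT. *Under the assumptions of section 2, suppose that trees with $N$ nodes approximate the solution to order $N^{-s}$, where $0<s<s^*$. Then* **SOLVE** *reaches accuracy $\epsilon$ with $O(\epsilon^{-1/s})$ coefficients and operations, without knowing $s$.*

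The proof in [7] rests on three separate developments: the near best tree algorithms of Binev and DeVore [3], the analysis of nonlinear mappings on tree approximation spaces in [8], and the adaptive matrix-vector product of [6]. The last of these must then be transferred to tree spaces.

Later work has changed parts of this picture. Binev [2] simplified and sharpened the tree algorithm. Gantumur, Harbrecht, and Stevenson [11] dispensed with coarsening for linear problems. Stevenson [13] did so for nonlinear ones, with a work estimate that presupposes a suitable residual evaluation, which he constructs for first order least squares systems. Tree algorithms of the type in [2, 3] remain in use; see, e.g., [1].

Our objective is to prove the theorem of [7] directly from its hypotheses. We leave **SOLVE** unchanged and give simple realizations of its subroutines. No result of the papers just mentioned is used in the proof. Remark 5.4 explains why the original evaluation routines are covered as well.

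**1.2. The basic ideas.** The proof has three ingredients.

(a) *Pruning.* Given a tree with $N$ nodes and a tolerance $\eta$, minimize the squared error plus $2\eta^2/N$ times the number of retained nodes. Either this halves the tree within the tolerance, or the tree was already near best.

(b) *Truncation.* Allow each input coefficient to act across a prescribed number of levels. Summing the neglected interactions by input index bounds the nonlinear error in one line. The same truncation serves for the linear part. Sorting, graded expansions of trees, and local errors at leaves are not needed.

(c) *Counting.* Every residual is requested with a tolerance comparable to the current error bound. An inverse inequality then reduces the complexity analysis to a recursion for tree sizes. We never have to show that a subroutine is bounded on an approximation space.

Several components are borrowed. The iteration, its convergence argument, and the coarsening estimate (4.5) come from [7]. The predicted set in (b) is a union of influence sets as in [7, 8]. The telescoped matrix product and the unconstrained form of the inverse inequality go back to [6]. Penalized pruning and the nestedness of its minimizers are classical [4, 10]. Hegde, Indyk, and Schmidt [12] obtain approximate tree projections in nearly linear time by searching over the penalty, and Carlson and Eppstein [5] shrink a tree during a parameter search for a different problem. Our contribution consists of the penalty and stopping rule in (a), the direct estimate in (b), and the resulting proof.

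**1.3. Organization of material.** Section 2 lists the hypotheses, and section 3 treats the convergence of **SOLVE**. Section 4 contains (a) and the recursion in (c). In section 5 we prove (b) and the main theorem. Section 6 applies the same tools to Newton's method.

## 2. The setting.

**2.1. Wavelet coordinates and trees.** Let $\{\psi_\lambda:\lambda\in\mathcal J\}$ be a wavelet Riesz basis of a Hilbert space $\mathcal H$ over a bounded $d$-dimensional domain. With $\|\cdot\|$ denoting the norm of $\ell_2=\ell_2(\mathcal J)$, we have

$$c_1\|v\|\le\Big\|\sum_\lambda v_\lambda\psi_\lambda\Big\|_{\mathcal H}\le C_1\|v\|.\tag{2.1}$$

From now on we work with sequences.

Write $|\lambda|$ for the level of $\lambda$ and $S_\lambda$ for the support of $\psi_\lambda$. The finitely many indices on the coarsest level are the *roots*. They include the set $\mathcal J_\phi$ of scaling function indices. Every other index $\lambda$ has a parent on level $|\lambda|-1$ whose support contains $S_\lambda$. We say that $\lambda$ *meets* $\mu$ if $S_\lambda\cap S_\mu\ne\emptyset$. The basis is local in the usual sense:

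$$\#\{\lambda:\ |\lambda|=l,\ \lambda\text{ meets }\mu\}\lesssim 2^{d(l-|\mu|)_+}.\tag{2.2}$$

A *tree* is a finite, possibly empty, set of indices that is closed under taking parents. Unions and intersections of trees are trees. For finitely supported $v$, let $\mathcal T(v)$ be the smallest tree containing $\operatorname{supp}v$, and put

$$\#v:=\#\mathcal T(v).$$

Thus $\#\operatorname{supp}v\le\#v$ and $\#(v+w)\le\#v+\#w$.

**2.2. The class of problems.** In wavelet coordinates the problem reads

$$R(u):=F(u)-f=0,\qquad F(v)=Av+G(v),\tag{2.3}$$

where the matrix $A$ may be zero. Fix $\gamma>d/2$ and set

$$\kappa:=\gamma-\frac d2,\qquad s^*:=\frac\kappa d=\frac{2\gamma-d}{2d}.$$

We use the hypotheses of [7, sections 5.1 and 7].

ASSUMPTION 1. *The map $G:\ell_2\to\ell_2$ is Lipschitz on bounded sets.*

ASSUMPTION 2. *There is a nondecreasing function $C(\cdot)$ such that, for finitely supported $v$ and $\lambda\notin\mathcal J_\phi$,*

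$$|G(v)_\lambda|\le C(\|v\|)\sup_{\mu\text{ meets }\lambda}|v_\mu|\,2^{-\gamma(|\lambda|-|\mu|)}.$$

ASSUMPTION 3. *One has $|A_{\lambda\mu}|\lesssim2^{-\gamma||\lambda|-|\mu||}$, and $A_{\lambda\mu}=0$ unless $\lambda$ meets $\mu$. Each entry is available at unit cost.*

ASSUMPTION E. *For a predicted tree $\Lambda$, the vector $G(v)|_\Lambda$ can be computed in $O(\#\Lambda+\#v)$ operations.*

ASSUMPTION D. *For the target accuracy $\epsilon$, preprocessing supplies a finitely supported $\bar f$ with $\|f-\bar f\|\le c\epsilon$, where $c>0$ is a sufficiently small constant. Work of order $\#\bar f$, performed once, counts as preprocessing.*

Assumption 3 is the condition $\sigma\ge\gamma$ of [7, Corollary 7.6]. Concerning Assumption E, see [9]. A quadrature error below half the requested tolerance is harmless, and we suppress it. Arithmetic operations and elementary operations on indices have unit cost. The algorithms may use bounds for the constants in the assumptions, but they may not use $s$.

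Concrete nonlinearities satisfying Assumptions 1 and 2, with their values of $\gamma$, are listed in [7, Theorems 7.1 and 7.2]. One example is the cubic term in $-\Delta u+u^3=f$ on $H^1_0$, $d\le3$. There $\gamma=m+1+d/2$ for $C^m$ wavelets with $m$ vanishing moments.

**2.3. The ideal iteration.** We require a finitely supported initial guess $u^0$, a matrix $B$, and numbers $\epsilon_0>0$ and $\rho<1$ such that

$$\|u-u^0\|\le\epsilon_0,\qquad\|v-BR(v)-u\|\le\rho\|v-u\|\quad\text{for }\|v-u\|\le2\epsilon_0.\tag{2.4}$$

Let $\beta$ be any constant with $\|v-u\|\le\beta\|BR(v)\|$ on this ball. The value $1/(1-\rho)$ is always admissible.

Both reference problems of [7] satisfy (2.4). In both, $F$ is continuously differentiable, so that

$$R(v)=M(v)(v-u),\qquad M(v):=\int_0^1DF(u+t(v-u))\,dt.$$

(SL) *Semilinear elliptic problems.* Here $A$ is symmetric with $A\ge c_AI$, $c_A>0$, and $G$ represents a monotone scalar function. Hence $DG$ is symmetric and positive semidefinite, and $M(v)\ge c_AI$. We may therefore take $u^0=0$ and $\epsilon_0=c_A^{-1}(\|G(0)\|+\|f\|)$. If $L$ is a Lipschitz constant of $F$ on the ball in (2.4), the symmetric matrix $M(v)$ has its spectrum in $[c_A,L]$ there. So (2.4) holds for $B=\alpha I$, $0<\alpha<2/L$.

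(GNL) *General nonlinear problems.* Here $DF(u)$ is boundedly invertible and $B=\alpha DF(u^0)^T$. As $\epsilon_0\to0$, the matrix $BM(v)$ tends in norm to $\alpha DF(u)^TDF(u)$, uniformly on the ball. So (2.4) holds if $0<\alpha<2/\|DF(u)\|^2$ and $\epsilon_0$ is small enough.

Constants hidden in $\lesssim$ may depend on $s$, the constants in the hypotheses, the parameters of the scheme, and bounds for $\|u\|$, $\|f\|$, and $\epsilon_0$. In case (SL), the last two are bounded in terms of $\|u\|$ and the operator.

## 3. The perturbed iteration.

The scheme uses two routines with finitely supported inputs and outputs. For the moment only their accuracy matters:

$$\|BR(v)-\mathbf{RES}[\eta,v]\|\le\eta,\qquad\|w-\mathbf{TCOARSE}[\eta,w]\|\le\eta.\tag{3.1}$$

Fix $\bar\rho\in(0,1)$ and positive numbers $\omega_k$ with $\sum_{k\ge0}\omega_k=1$. Put $\theta:=1/(2(1+2C^*))$, where $C^*\ge1$ is the constant of section 4.2.

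**SOLVE** $[\epsilon]\to\bar u(\epsilon)$

(i) Set $\bar u^0=u^0$ and $j=0$.

(ii) If $\epsilon_j\le\epsilon$, return $\bar u^j$. Otherwise set $v^0=\bar u^j$ and compute, for $k=0,1,\dots$,

$$\eta_k=\omega_k\bar\rho^{\,k}\epsilon_j,\qquad r^k=\mathbf{RES}[\eta_k,v^k],\qquad v^{k+1}=v^k-r^k,$$

until $\beta(\eta_k+\|r^k\|)\le\theta\epsilon_j$.

(iii) With this $k$, set $\bar u^{j+1}=\mathbf{TCOARSE}[2C^*\theta\epsilon_j,v^k]$ and $\epsilon_{j+1}=\epsilon_j/2$. Increase $j$ and go to (ii).

We call one pass through (ii) and (iii) a *block*.

PROPOSITION 3.1. *Assume (2.4) and (3.1). Then $\|u-\bar u^j\|\le\epsilon_j$ for all $j$. Each block makes a uniformly bounded number of calls to* **RES**. *In block $j$ these calls have $\eta_k\sim\epsilon_j$ and $\|u-v^k\|\le2\epsilon_j$, and the vector coarsened in* (iii) *is within $\theta\epsilon_j$ of $u$.*

*Proof.* Suppose that $\|u-\bar u^j\|\le\epsilon_j$. Put $a_k=\|u-v^k\|$ and $\hat\rho=\max\{\rho,\bar\rho\}$. As long as $a_k\le2\epsilon_0$, we have $a_{k+1}\le\rho a_k+\eta_k$. Induction gives

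$$a_{k+1}\le\hat\rho^{\,k}(1+\omega_0+\dots+\omega_k)\epsilon_j\le2\hat\rho^{\,k}\epsilon_j.$$

For $k\ge1$ it follows that $\eta_k+\|r^k\|\le\eta_k+a_k+a_{k+1}\le5\hat\rho^{\,k-1}\epsilon_j$. The loop therefore stops after a bounded number of steps, and so $\eta_k\sim\epsilon_j$. When it stops, $a_k\le\beta\|BR(v^k)\|\le\theta\epsilon_j$. Hence $\|u-\bar u^{j+1}\|\le(1+2C^*)\theta\epsilon_j=\epsilon_{j+1}$. ∎

## 4. Tree approximation and coarsening.

**4.1. Two elementary inequalities.** For $v\in\ell_2$ define

$$\sigma_N(v):=\min_{\mathcal T\text{ tree},\ \#\mathcal T\le N}\|v-v|_{\mathcal T}\|,\qquad n(v,\delta):=\min\{N\ge0:\sigma_N(v)\le\delta\}.$$

The space $\mathcal A^s_{\rm tree}$ consists of the sequences with finite quasi-norm

$$\|v\|_s:=\sup_{N\ge0}(N+1)^s\sigma_N(v)=\sup_{\delta>0}\delta\,n(v,\delta)^s.\tag{4.1}$$

The two suprema agree because $n(v,\delta)\ge N+1$ exactly when $\delta<\sigma_N(v)$. As usual, the term $N=0$ is included, so that $\|v\|\le\|v\|_s$. Restricting $v$ to a subset of the indices increases none of these quantities.

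LEMMA 4.1. *For $v,w\in\ell_2$ and $\delta>0$,*

$$n(w,\delta+\|v-w\|)\le n(v,\delta).\tag{4.2}$$

*If $w$ is finitely supported, then*

$$\|w\|_s\le\|v\|_s+(\#w)^s\|v-w\|.\tag{4.3}$$

*Proof.* Using for $w$ a best tree for $v$ gives $\sigma_N(w)\le\sigma_N(v)+\|v-w\|$. This proves (4.2). It also proves (4.3), since $\sigma_N(w)=0$ unless $N+1\le\#w$. ∎

**4.2. Coarsening by pruning.** The specification of **TCOARSE** in [7] is that it return $w|_{\mathcal T}$ for a tree $\mathcal T$ with

$$\|w-w|_{\mathcal T}\|\le\eta,\qquad\#\mathcal T\le C^*n(w,\eta/C^*),\qquad\text{work}\lesssim1+\#w.\tag{4.4}$$

Any routine with these properties may be used below. To construct one, consider the penalized error of a tree $\mathcal S$,

$$P_t(\mathcal S):=\|w-w|_{\mathcal S}\|^2+t\,\#\mathcal S=\|w\|^2-\sum_{\lambda\in\mathcal S}(|w_\lambda|^2-t).$$

It can be minimized over the trees contained in a given tree $\mathcal T$ in $O(\#\mathcal T)$ operations. Working from the leaves upward, compute

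$$g(\lambda)=|w_\lambda|^2-t+\sum_{\mu\in\mathcal T\text{ child of }\lambda}g(\mu)_+.$$

This is the largest decrease of $P_t$ obtainable from $\lambda$ and its descendants when $\lambda$ is retained. Then retain $\lambda$ exactly when $g$ is positive at $\lambda$ and at all its ancestors.

**TCOARSE** $[\eta,w]\to w|_{\mathcal T}$

(i) Set $\mathcal T=\mathcal T(w)$.

(ii) If $\mathcal T=\emptyset$, stop. Otherwise set $t=2\eta^2/\#\mathcal T$ and find a minimizer $\mathcal T'$ of $P_t$ among the trees contained in $\mathcal T$.

(iii) If $P_t(\mathcal T')>\eta^2$, stop. Otherwise replace $\mathcal T$ by $\mathcal T'$ and go to (ii).

PROPOSITION 4.2. *This routine satisfies (4.4) with $C^*=4$.*

*Proof.* A tree $\mathcal T'$ accepted in (iii) has error at most $\eta$ and size at most $\eta^2/t=\#\mathcal T/2$. This gives the error bound and, by a geometric sum, the work bound. It also shows that $t$ increases.

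We claim that each $\mathcal T'$ minimizes $P_t$ among *all* trees. Inductively, $\mathcal T$ minimizes $P_\tau$ among all trees for some $\tau\le t$, with $\tau=0$ at the start. For any tree $\mathcal S$,

$$P_t(\mathcal S)-P_t(\mathcal S\cap\mathcal T)=\sum_{\lambda\in\mathcal S\setminus\mathcal T}(t-|w_\lambda|^2)\ge P_\tau(\mathcal S\cup\mathcal T)-P_\tau(\mathcal T)\ge0,$$

which proves the claim.

If the routine stops with $\mathcal T\neq\emptyset$, we thus have $P_t(\mathcal S)>\eta^2$ for every tree $\mathcal S$. Take a smallest $\mathcal S$ with error at most $\eta/\sqrt2$. Then $t\,\#\mathcal S>\eta^2/2$, that is,

$$\#\mathcal T<4\,n(w,\eta/\sqrt2)\le4\,n(w,\eta/4).\qquad∎$$

By (4.2) and (4.4), if $\|v-w\|\le\delta$, then $\bar w=\mathbf{TCOARSE}[2C^*\delta,w]$ satisfies

$$\|v-\bar w\|\le(1+2C^*)\delta,\qquad\#\bar w\le C^*n(w,2\delta)\le C^*n(v,\delta).\tag{4.5}$$

**4.3. The requirement on the residual.** In place of the $s^*$-sparsity of [7], we need only a bound on size and work.

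PROPOSITION 4.3. *Assume (2.4), (3.1), and (4.4). Suppose that, for some $N_j\gtrsim1$, each call $\mathbf{RES}[\eta,v]$ in block $j$ has output size and work $\lesssim\#v+N_j$. Then the work $W_j$ of this block and its output satisfy*

$$W_j+\#\bar u^{j+1}\lesssim\#\bar u^j+N_j,\qquad\#\bar u^{j+1}\le C^*n(u,\theta\epsilon_j).\tag{4.6}$$

*Proof.* We have $\#v^{k+1}\lesssim\#v^k+N_j$, and the number of steps is bounded by Proposition 3.1. Coarsening has linear cost and does not increase the size. This gives the first estimate. The second is (4.5) with $\delta=\theta\epsilon_j$. ∎

## 5. Evaluation schemes.

**5.1. A truncation estimate.** Let $A_k$ be obtained from $A$ by deleting the entries with $||\lambda|-|\mu||>k$. Suppose that $v$ is supported in a tree $\mathcal T$, and assign to every $\mu\in\mathcal T$ an arbitrary *depth* $m(\mu)\in\mathbb N_0$. Let $x_k$ be the restriction of $v$ to the indices of depth $k$. Define

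$$\begin{aligned}\Lambda&:=\mathcal J_\phi\cup\{\lambda:\ \lambda\text{ meets some }\mu\in\mathcal T\text{ with }|\lambda|\le|\mu|+m(\mu)\},\\ w&:=\sum_kA_kx_k+G(v)|_\Lambda.\end{aligned}\tag{5.1}$$

LEMMA 5.1. *Under Assumptions 2, 3, and E, the set $\Lambda$ is a tree containing $\operatorname{supp}w$. Both $\#\Lambda$ and the work needed to compute $w$ are $\lesssim1+\sum_{\mu\in\mathcal T}2^{dm(\mu)}$. Moreover,*

$$\|F(v)-w\|\le C_0\sum_k2^{-\kappa k}\|x_k\|,\tag{5.2}$$

*where $C_0$ depends on $v$ only through a bound for $\|v\|$.*

*Proof.* Passing from $\lambda$ to its parent enlarges the support and lowers the level, so $\Lambda$ is a tree. It contains $\operatorname{supp}w$ by the definition of $A_k$.

If $\lambda$ meets $\mu\in\mathcal T$ and $|\lambda|<|\mu|$, then $\lambda$ also meets the ancestor of $\mu$ on level $|\lambda|$, which lies in $\mathcal T$. To list $\Lambda$ it therefore suffices to use pairs with $0\le|\lambda|-|\mu|\le m(\mu)$. By (2.2), each $\mu$ occurs in $O(2^{dm(\mu)})$ such pairs. Likewise, a column of $A_k$ has $O(k+2^{dk})=O(2^{dk})$ entries. With Assumption E, this proves the bounds on size and work.

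For $i\ge0$, the part of $A$ with $|\lambda|-|\mu|=i$ has $O(2^{di})$ entries per column and $O(1)$ per row, each of size $O(2^{-\gamma i})$. By the Cauchy–Schwarz inequality, its norm is $O(2^{di/2-\gamma i})=O(2^{-\kappa i})$. The part with level difference $-i$ is treated by transposition. Hence $A$ is bounded, $\|A-A_k\|\lesssim2^{-\kappa k}$, and

$$\Big\|Av-\sum_kA_kx_k\Big\|\lesssim\sum_k2^{-\kappa k}\|x_k\|.$$

If $\lambda\notin\Lambda$, every $\mu\in\mathcal T$ that meets $\lambda$ has $|\lambda|-|\mu|>m(\mu)$. Square the bound in Assumption 2, replace the supremum by a sum, and sum over $\lambda$ first. By (2.2),

$$\sum_{\lambda\notin\Lambda}|G(v)_\lambda|^2\lesssim\sum_{\mu\in\mathcal T}|v_\mu|^2\sum_{i>m(\mu)}2^{di}2^{-2\gamma i}\lesssim\sum_k2^{-2\kappa k}\|x_k\|^2.\tag{5.3}$$

The last two displays imply (5.2). ∎

**5.2. An adaptive choice of depths.** We coarsen repeatedly and take as the depth of an index the number of coarsenings it survives.

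**EVAL** $[\eta,F,v]\to w$

(i) Set $v_0=v$. While $v_k\ne0$, compute

$$v_{k+1}=\mathbf{TCOARSE}[\delta_k,v_k],\qquad\delta_k:=\frac{2^{\kappa k}\eta}{2C_0(k+1)^2}.$$

(ii) For $\mu\in\mathcal T=\mathcal T(v)$, set $m(\mu)=\max\{k:\mu\in\mathcal T(v_k)\}$. Return the vector $w$ of (5.1).

Step (i) terminates, because (4.4) forces $v_{k+1}=0$ once $\delta_k\ge C^*\|v\|$.

PROPOSITION 5.2. *Under Assumptions 2, 3, and E, the output satisfies $\|F(v)-w\|\le\eta$. For every $0<s<s^*$,*

$$\#w+\text{work}\lesssim1+\#v+(\|v\|_s/\eta)^{1/s},\tag{5.4}$$

*uniformly for finitely supported $v$ in bounded subsets of $\ell_2$.*

*Proof.* The trees $\mathcal T(v_k)$ decrease, and $v_k$ is the restriction of $v$ to $\mathcal T(v_k)$. Thus $x_k=v_k-v_{k+1}$ has norm at most $\delta_k$, and (5.2) bounds the error by $\frac\eta2\sum_k(k+1)^{-2}\le\eta$.

Since $v_k$ is a restriction of $v$, (4.4) gives

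$$\#v_{k+1}\le C^*n(v,\delta_k/C^*)\lesssim(\|v\|_s/\delta_k)^{1/s}.$$

By (4.4) and Lemma 5.1, the output size and the work of both steps are bounded by a multiple of

$$1+\sum_{k\ge0}2^{dk}\#v_k\lesssim1+\#v+\Big(\frac{\|v\|_s}\eta\Big)^{1/s}\sum_{k\ge0}(k+1)^{2/s}2^{(d-\kappa/s)k}.$$

The series converges because $s<\kappa/d$. ∎

**5.3. Complexity estimates.** Let $u\in\mathcal A^s_{\rm tree}$ with $0<s<s^*$, and put $U:=1+\|u\|_s$.

We first treat the data. Let $v$ be the restriction of $u$ to a smallest tree with error at most $\delta$, and let $w=\mathbf{EVAL}[\delta,F,v]$. Since $f=F(u)$ and $F$ is Lipschitz on bounded sets, $\|f-w\|\lesssim\delta$. By (5.4), $\#w\lesssim1+(\|u\|_s/\delta)^{1/s}$. Rescaling $\delta$, and noting that $n(f,\delta)=0$ for $\delta\ge\|f\|$, we obtain

$$n(f,\delta)\lesssim(U/\delta)^{1/s},\qquad\delta>0.\tag{5.5}$$

Starting from $f_0=\bar f$, tabulate

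$$f_{i+1}=\mathbf{TCOARSE}[2C^*\tau_i,f_i],\qquad\tau_i=(1+2C^*)^ic\epsilon,$$

until the vector vanishes. All later $f_i$ are zero. By (4.5) and (5.5),

$$\|f-f_i\|\le\tau_i,\qquad\#f_{i+1}\lesssim(U/\tau_i)^{1/s}.$$

The first call belongs to the preprocessing, and the others cost $O((U/\epsilon)^{1/s})$ together.

For $\eta\ge\tau_1$, let $\mathbf{RHS}[\eta]$ return the last $f_i$ with $\tau_i\le\eta$. Its error is at most $\eta$, and its size is $O((U/\eta)^{1/s})$. By Proposition 3.1, all tolerances in **SOLVE** are $\gtrsim\epsilon$. They are therefore admissible if $c$ is small enough.

Now suppose that $B$ satisfies Assumption 3, and fix $C_B\ge\|B\|$. Then **EVAL** also applies to $B$, with zero nonlinear part, and the following routine satisfies (3.1).

**RES** $[\eta,v]$ computes

$$r=\mathbf{EVAL}\Big[\frac\eta{4C_B},F,v\Big]-\mathbf{RHS}\Big[\frac\eta{4C_B}\Big]$$

and returns $\mathbf{EVAL}[\eta/2,B,r]$. If $B=\alpha I$, it simply returns $\alpha r$.

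THEOREM 5.3. *Suppose that Assumptions 1, 2, 3, E, and D hold, and that $B$ satisfies (2.4) and Assumption 3. Let $u\in\mathcal A^s_{\rm tree}$ for some $0<s<s^*=(2\gamma-d)/(2d)$. Then, for every $0<\epsilon<\epsilon_0$,* **SOLVE** *terminates, and its output satisfies*

$$\Big\|\sum_\lambda\big(u_\lambda-\bar u(\epsilon)_\lambda\big)\psi_\lambda\Big\|_{\mathcal H}\le C_1\epsilon,\qquad\#\bar u(\epsilon)\lesssim\epsilon^{-1/s}\|u\|_s^{1/s},\qquad\|\bar u(\epsilon)\|_s\lesssim\|u\|_s.\tag{5.6}$$

*The number of operations is bounded by a multiple of*

$$\#u^0+\epsilon^{-1/s}\big(1+\|u\|_s^{1/s}\big).\tag{5.7}$$

*The constants are independent of $\epsilon$ and $\|u\|_s$.*

For $\epsilon\ge\epsilon_0$ the scheme returns $u^0$ at once. In case (SL) we have $u^0=0$, the conditions on $B=\alpha I$ hold automatically, and the statement is [7, Theorem 7.5]. In case (GNL) it is [7, Corollary 7.8].

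*Proof.* Put $N_j=(U/\epsilon_j)^{1/s}\gtrsim1$, and consider a call $\mathbf{RES}[\eta,v]$ in block $j$. By Proposition 3.1, $\eta\sim\epsilon_j$ and $\|u-v\|\le2\epsilon_j$. Hence (4.3) gives

$$(\|v\|_s/\eta)^{1/s}\lesssim N_j+\#v.$$

By (5.4) and the bound for **RHS**, the intermediate vector $r$ has size and cost $\lesssim\#v+N_j$. Lipschitz continuity of $F$ gives $\|r\|\lesssim\eta$, so (4.3), with comparison vector zero, yields $\|r\|_s\lesssim(\#r)^s\eta$. By (5.4), the application of $B$ has output size and cost $\lesssim1+\#r$. Proposition 4.3 therefore applies.

The second estimate in (4.6), followed by (4.3), shows that for $j\ge1$

$$\#\bar u^j\lesssim(\|u\|_s/\epsilon_j)^{1/s},\qquad\|\bar u^j\|_s\le\|u\|_s+(\#\bar u^j)^s\epsilon_j\lesssim\|u\|_s.$$

The final index $J$ satisfies $\epsilon/2<\epsilon_J\le\epsilon$. Together with Proposition 3.1 and (2.1), this proves (5.6).

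The first estimate in (4.6) now gives $W_0\lesssim\#u^0+N_0$ and $W_j\lesssim N_j$ for $j\ge1$. The $N_j$ grow geometrically, so summation over $j<J$ proves (5.7). ∎

*Remark 5.4.* The proof uses only the accuracy of the evaluation and the bound (5.4). The routines **EV** and **APPLY** of [7] can be substituted, for the following reasons.

The routine **EV** uses near best trees $\mathcal T_j$ for $v$ with tolerances $\xi_j=c'2^j\eta/(1+j)$. Its predicted set is the set $\Lambda$ of (5.1) for $\mathcal T=\mathcal T_0$ and $m(\mu)=\lfloor j(\mu)/\kappa\rfloor$, where $j(\mu)$ is the last $j$ with $\mu\in\mathcal T_j$. Apply (5.3) to $v|_{\mathcal T_0}$, and use Assumption 1 for the remainder of $v$. The squared error is then

$$\lesssim\xi_0^2+\sum_j4^{-j}\xi_{j+1}^2\lesssim(c'\eta)^2.$$

Moreover,

$$\sum_\mu2^{dm(\mu)}\lesssim\sum_j2^{j/s^*}(\|v\|_s/\xi_j)^{1/s}\lesssim(\|v\|_s/\eta)^{1/s}.$$

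Computing each tree from its predecessor changes the errors by a bounded factor and gives the work bound in (5.4). The expansion of the trees in [7] affects neither displayed estimate and can be omitted.

For **APPLY**, with compression by level differences, it is shown in [6] that accuracy $\eta$ is reached by visiting $O(\#\operatorname{supp}v+(\|v\|_{\mathcal A^s}/\eta)^{1/s})$ matrix positions when $s<s^*$. Here $\|v\|_{\mathcal A^s}\le\|v\|_s$ is the quasi-norm without tree constraint. By the ancestor argument in Lemma 5.1, completing the visited rows to a tree adds only $O(\#v)$ indices. Thus (5.4) holds again. The result from [6] is needed only for this variant.

## 6. Newton's method.

The same tools give the complexity bounds of [7, Theorem 8.2]. We retain the assumptions of section 2.2. As in [7], we suppose that $Q(z,v):=DF(z)v$ satisfies Assumptions 1, 2, and E as a function of the pair $(z,v)$. We regard this pair as one sequence with entries in $\mathbb R^2$. Sections 4.1, 4.2, 5.1, and 5.2 apply to it verbatim, with Euclidean norms of the entries and zero linear part.

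Let $\mathcal U\subset\ell_2$ be a bounded set on which $DF(z)$ is symmetric with spectrum in a fixed interval $[c_F,L]$, $c_F>0$. Assume that the Newton correction $w(z):=-DF(z)^{-1}R(z)$ satisfies

$$\|z+w(z)-u\|\le\tilde\omega\|z-u\|^2,\qquad z\in\mathcal U.\tag{6.1}$$

This is the classical consequence of Taylor's formula and the Lipschitz condition (N1) in [7]. Fix $0<\alpha<2/L$.

**NEWTON** $[\epsilon]\to\bar u(\epsilon)$

(i) Start with $j=0$ and a finitely supported $\bar u^0$ such that $\|u-\bar u^0\|\le\epsilon_0$.

(ii) If $\epsilon_j\le\epsilon$, return $\bar u^j$. Otherwise put $z=\bar u^j$ and choose a tolerance $\eta_j$. Apply **SOLVE** to $DF(z)w+R(z)=0$ with $B=\alpha I$, initial guess $0$, initial bound $2\epsilon_j$, and target accuracy $\eta_j$. As $\mathbf{RES}[\eta,v]$ use

$$\alpha\big(\mathbf{EVAL}[\eta',Q,(z,v)]+\mathbf{EVAL}[\eta',F,z]-\mathbf{RHS}[\eta']\big),\qquad\eta'=\frac\eta{3\alpha}.$$

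Call the result $\bar w$.

(iii) With $\hat\eta_j=\tilde\omega\epsilon_j^2+\eta_j$, set

$$\bar u^{j+1}=\mathbf{TCOARSE}[2C^*\hat\eta_j,z+\bar w],\qquad\epsilon_{j+1}=(1+2C^*)\hat\eta_j.$$

Increase $j$ and go to (ii).

For fixed $\zeta>0$ and $q\in(0,1)$ we require

$$\eta_j\ge\zeta\epsilon_j^2,\qquad q\epsilon\le\epsilon_{j+1}\le q\epsilon_j.\tag{6.2}$$

These conditions correspond to (8.32) and (8.27) of [7], together with the convention there that the last step does not overshoot the target. They permit linear as well as quadratic decay of $\epsilon_j$. Any positive $\zeta$ is allowed.

THEOREM 6.1. *Under the hypotheses of this section, suppose that (6.2) holds and that $\mathcal U$ contains $\bar u^0$ and the closed ball of radius $\epsilon_1$ about $u$. If $u\in\mathcal A^s_{\rm tree}$ with $0<s<s^*$, and $0<\epsilon<\epsilon_0$, then* **NEWTON** *produces an output satisfying (5.6) in $O(\epsilon^{-1/s}(1+\|u\|_s^{1/s}))$ operations. The constants may also depend on $\#\bar u^0$, $\zeta$, and $q$.*

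*Proof.* Suppose that $z=\bar u^j$ is within $\epsilon_j$ of $u$. Then $z\in\mathcal U$ and $\|w(z)\|\le\epsilon_j+\tilde\omega\epsilon_j^2\le2\epsilon_j$. The linear problem thus satisfies (2.4), with $\rho$ independent of $j$. Proposition 3.1 and (6.1) give $\|z+\bar w-u\|\le\hat\eta_j$. By (4.5) and (4.3),

$$\|u-\bar u^{j+1}\|\le\epsilon_{j+1},\qquad\#\bar u^{j+1}\lesssim(\|u\|_s/\epsilon_{j+1})^{1/s},\qquad\|\bar u^{j+1}\|_s\lesssim\|u\|_s.$$

Induction and (6.2) prove termination and (5.6).

To estimate the work in step $j$, put $y=u-z$. Taking a union of trees gives $n((z,y),3\delta)\le n(z,\delta)+n(u,\delta)$, so that $\|(z,y)\|_s\lesssim U$. Let $e_i=2^{1-i}\epsilon_j>\eta_j$ be the error bound in block $i$ of the inner iteration, let $\bar w^i$ be its starting vector, and put $N_i=(U/e_i)^{1/s}$. Note that $\#z\lesssim N_i$.

By (6.1) and (6.2), each iterate $v$ of this block satisfies $\|v-y\|\le2e_i+\tilde\omega\epsilon_j^2\lesssim e_i$. Hence (4.3) gives

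$$\|(z,v)\|_s\lesssim U+(\#z+\#v)^se_i.$$

By (5.4) and the bound for **RHS**, each residual has size and cost $\lesssim\#v+N_i$. Proposition 4.3 yields

$$W_i+\#\bar w^{i+1}\lesssim\#\bar w^i+N_i,\qquad\#\bar w^{i+1}\le C^*n(w(z),\theta e_i).\tag{6.3}$$

As long as $\theta e_i\ge2\tilde\omega\epsilon_j^2$, (4.2) and (6.1) give

$$n(w(z),\theta e_i)\le n(y,\theta e_i/2)\lesssim N_i.$$

The remaining blocks have $\zeta\epsilon_j^2<e_i<2\tilde\omega\epsilon_j^2/\theta$. Their number is bounded, so the first estimate in (6.3) suffices for them. Consequently $W_i+\#\bar w^{i+1}\lesssim N_i$ for every block.

Summing over $i$ and including the coarsening in (iii), we find that step $j$ costs $O((U/\eta_j)^{1/s})$. By (6.2), $\eta_j\sim\epsilon_{j+1}$, and the $\epsilon_{j+1}$ decrease at least geometrically while remaining at least $q\epsilon$. In particular, all calls to **RHS** are admissible. Summation over $j$ completes the proof. ∎

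## REFERENCES

[1] M. Bachmayr and I. Voulis, *An adaptive stochastic Galerkin method based on multilevel expansions of random fields: Convergence and optimality*, arXiv:2109.09136.

[2] P. Binev, *Tree approximation for hp-adaptivity*, SIAM J. Numer. Anal., 56 (2018), pp. 3346–3357.

[3] P. Binev and R. DeVore, *Fast computation in adaptive tree approximation*, Numer. Math., 97 (2004), pp. 193–217.

[4] L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone, *Classification and Regression Trees*, Wadsworth, Belmont, CA, 1984.

[5] J. Carlson and D. Eppstein, *The weighted maximum-mean subtree and other bicriterion subtree problems*, arXiv:cs/0503023.

[6] A. Cohen, W. Dahmen, and R. DeVore, *Adaptive wavelet methods for elliptic operator equations: Convergence rates*, Math. Comp., 70 (2001), pp. 27–75.

[7] A. Cohen, W. Dahmen, and R. DeVore, *Adaptive wavelet schemes for nonlinear variational problems*, SIAM J. Numer. Anal., 41 (2003), pp. 1785–1823.

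[8] A. Cohen, W. Dahmen, and R. DeVore, *Sparse evaluation of compositions of functions using multiscale expansions*, SIAM J. Math. Anal., 35 (2003), pp. 279–303.

[9] W. Dahmen, R. Schneider, and Y. Xu, *Nonlinear functionals of wavelet expansions: Adaptive reconstruction and fast evaluation*, Numer. Math., 86 (2000), pp. 49–101.

[10] D. L. Donoho, *CART and best-ortho-basis: A connection*, Ann. Statist., 25 (1997), pp. 1870–1911.

[11] T. Gantumur, H. Harbrecht, and R. Stevenson, *An optimal adaptive wavelet method without coarsening of the iterands*, Math. Comp., 76 (2007), pp. 615–629.

[12] C. Hegde, P. Indyk, and L. Schmidt, *Nearly linear-time model-based compressive sensing*, in Automata, Languages, and Programming, Lecture Notes in Comput. Sci. 8572, Springer, Berlin, 2014, pp. 588–599.

[13] R. Stevenson, *Adaptive wavelet methods for linear and nonlinear least-squares problems*, Found. Comput. Math., 14 (2014), pp. 237–283.
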